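\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The critical bracketing exponent for sequential empirical processes under mixing of finite order}
\author{Claude}
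\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bracketing limit theorems of Andrews \& Pollard and of Mohr are stated for $\alpha$-mixing arrays, but their proofs never look at more than $Q$ observations at once. This paper determines how large a function class can be controlled by such information. Let the mixing coefficients involving at most $Q$ observations be $O(t^{-a})$ with $a>1$, and let a bounded class have $L_2$-bracketing numbers $O(\ep^{-d})$. Then asymptotic equicontinuity of the empirical process is guaranteed if and only if
\[d<\max_{k\le Q,\ k\text{ even}}\min\{k(1-1/a),\,4a-2k\}.\]
The critical exponent is also found for unbounded classes and for random fields. For the sequential process of a time series the answer is the same if $Q\ge4$ and $a\ge2$. In all other cases equicontinuity in time can fail for a single bounded function.
\end{abstract}

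\noindent AMS 2020 Classification: Primary 60F17, Secondary 60G10, 60G60\\
\noindent Keywords: sequential empirical processes, stochastic equicontinuity, bracketing, $\alpha$-mixing, random fields

\section{Introduction}

Central limit theorems for empirical processes of dependent data have to balance the size of the function class against the strength of the dependence. For independent data, Ossiander \cite{Os} obtained the uniform central limit theorem (CLT) from a bracketing condition, and Doukhan, Massart \& Rio \cite{DMR} carried this over to $\beta$-mixing sequences. For $\alpha$-mixing arrays, Andrews \& Pollard \cite{AP} combined chaining with a bound on a moment of even order $Q$. Mohr \cite{Mo} extended their argument to unbounded classes and deduced a uniform functional central limit theorem (FCLT) for the sequential process. Ben Hariz \cite{BH} weakened the conditions of \cite{AP} by means of Rosenthal inequalities, and Scholze \& Steland \cite{SS} treated the sequential process without stationarity. For geometric rates, Dedecker, Kroll, Merlev\`ede \& Wendler \cite{DKMW} recently came within logarithmic factors of Ossiander's condition. Following B\"ucher \cite{Bu}, they also showed that for stationary sequences the uniform CLT and FCLT are equivalent under a mild mixing rate.

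The proofs in \cite{AP} and \cite{Mo} give more than their statements. Mixing enters only through the covariance of two products with at most $Q$ factors in total. Hence the theorems remain true if the mixing rate is known only for events determined by $Q$ observations. Coefficients of this kind will be called of \emph{finite order}. They are customary for random fields, see Bolthausen \cite{Bo} and Jenish \& Prucha \cite{JP}, because there the unrestricted coefficients impose much more than they seem to (Bradley \cite{Br89}).

This raises the question of what mixing of finite order actually implies. For the rate $t^{-a}$ and bracketing numbers $O(\ep^{-d})$, the conditions of \cite{Mo} require
\begin{equation}\label{eq:d0}
d<d_0(Q,a):=\max_{k\le Q,\ k\text{ even}}k\Big(1-\frac{k-1}{a}\Big),
\end{equation}
as well as more than $d$ moments. Is a trade-off between $a$ and $d$ necessary under this hypothesis? Do the even integers belong to the problem or only to the proof? And why does the FCLT in \cite{Mo} exclude $Q=2$?

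These questions are answered here by computing the critical value of $d$ for all orders, rates and numbers of moments. If all finite orders are available and the class is bounded, it grows like $4a/3$, whereas $d_0$ grows like $a/4$. Its formula involves the even integers, and odd orders are of no use. The main part is the converse, a stationary counterexample at the critical exponent itself. Restrictions on finitely many observations are known not to imply the ordinary CLT (Bradley \& Pruss \cite{BP}) or the usual maximal inequality (Narayanan \cite{Na}). To the best of our knowledge, however, no necessary relation between mixing rates of finite order and bracketing numbers was known. The converse concerns rates of finite order only. If the rate holds for the entire past and future, then further tools are available, as in \cite{BH,Bu,DKMW}, and no optimality is claimed.

Section \ref{sec:main} contains the definitions and the three theorems. Two consequences are worked out in Section \ref{sec:app}, and the proofs follow in Section \ref{sec:proofs}.

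\section{The critical exponent for the uniform CLT and FCLT}\label{sec:main}

\subsection{Definitions and notations}

Let $\{X_{n,i}:1\le i\le n,\ n\in\N\}$ take values in a measurable space $\cX$, and let $\cF$ be a class of measurable functions $\cX\to\R$. The sequential empirical process is
\[G_n(s,\ph):=\frac1{\sqrt n}\sum_{i=1}^{\lfloor ns\rfloor}\big(\ph(X_{n,i})-E[\ph(X_{n,i})]\big),\qquad s\in[0,1],\ \ph\in\cF.\]
Weak convergence, $P^*$ and $E^*$ are understood as in \cite{VW}. To cover spatial data, the variables of row $n$ are attached to distinct sites $z_{n,1},\dots,z_{n,n}\in\Z^\nu$. A \emph{time series} is the case $\nu=1$, $z_{n,i}=i$. Distances in $\Z^\nu$ refer to the maximum norm. For two $\sigma$-algebras, $\alpha(\cdot,\cdot)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A$ in the first and $B$ in the second.

\begin{definition}[Mixing of finite order]
Sets $I,J\subset\{1,\dots,n\}$ are \emph{$t$-separated} if, in one of the $\nu$ coordinates, all sites belonging to $J$ exceed all sites belonging to $I$ by at least $t$. The mixing coefficient of order $K$ is
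\[\alpha_K(t):=\sup\alpha\big(\sigma(X_{n,i}:i\in I),\sigma(X_{n,i}:i\in J)\big),\]
where the supremum is over all $n$ and all $t$-separated $I,J$ with $|I|+|J|\le K$.
\end{definition}

For a time series, every $\alpha_K(t)$ is at most the usual strong mixing coefficient $\alpha(t)$.

For $2<p<\infty$ and $x\ge0$ let $w_p(x):=\max(x^2,x^p)$. Let $w_\infty(x):=x^2$ for $x\le1$ and $w_\infty(x):=\infty$ otherwise. Put
\[\|g\|_p:=\sup_{n,i}\|g(X_{n,i})\|_{L_p},\qquad \rho_p(g):=\sup_{n,i}E\big[w_p(|g(X_{n,i})|)\big]^{1/2}.\]
The first notation is also used for $p=1,2$.

\begin{definition}[Bracketing number]
$N_p(\ep)$ is the least $N$ for which there are a class $\cA\subset\cF$ and a class $\cB$ of measurable functions $\cX\to[0,\infty)$, each with at most $N$ elements, such that $\rho_p(b)\le\ep$ for all $b\in\cB$ and every $\ph\in\cF$ satisfies $|\ph-\pi|\le b$ for some $\pi\in\cA$ and $b\in\cB$.
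\end{definition}

Up to a constant factor in $\ep$, these are the brackets of \cite{Mo}, where $p=Q(2+\gamma)/2$. For a bounded class, scaled so that $|\ph|\le1/2$, the number $N_\infty$ is the $L_2$-bracketing number of \cite{AP}.

\subsection{Main results}

Let $Q\in\{2,3,\dots,\infty\}$, $p\in(2,\infty]$ and $d>0$. Let $a>p/(p-2)$, which means $a>1$ if $p=\infty$. This is the classical rate that makes the covariances of a single function summable. The assumptions are the following.
\begin{enumerate}
\item[\textbf{(A1)}] $\alpha_K(t)=O(t^{-\nu a})$ as $t\to\infty$, for every integer $K\le Q$.
\item[\textbf{(A2)}] $\|\ph\|_p<\infty$ for all $\ph\in\cF$, and $N_p(\ep)=O(\ep^{-d})$ as $\ep\to0$.
\end{enumerate}
The constant in \textbf{(A1)} may depend on $K$. For $u\ge0$ define
\begin{align*}
A_k(u)&:=k\Big(1-\frac1a\Big)+uk\Big(1-\frac1a-\frac2p\Big),\\
B_k(u)&:=4a-2k+u\Big(4a\Big(1-\frac1p\Big)-2k\Big),
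\end{align*}
and
\[D(u):=\max_{2\le k\le Q,\ k\text{ even}}\min\{A_k(u),B_k(u)\},\qquad d^*=d^*(Q,a,p):=\min_{u\ge0}D(u).\]
Since $B_2\ge 2aA_2$, it holds that
\begin{equation}\label{eq:coercive}
D(u)\ge A_2(u)\ge2\Big(1-\frac1a-\frac2p\Big)(1+u)>0 .
\end{equation}
As $B_k\le0$ for $k\ge2a$, the maximum is attained at some $k<2a$. It follows that the minimum exists, is positive, and is continuous in $(a,1/p)$.

\begin{theorem}[Equicontinuity]\label{thm:upper}
Let \textbf{(A1)} and \textbf{(A2)} hold with $d<d^*(Q,a,p)$. Then for all $\epsilon>0$
\[\lim_{\delta\searrow0}\limsup_{n\to\infty}P^*\Big(\sup_{\|\ph-\psi\|_2<\delta}|G_n(1,\ph)-G_n(1,\psi)|>\epsilon\Big)=0 .\]
If moreover $Q\ge4$ and $a\ge2$, then
\[\lim_{\delta\searrow0}\limsup_{n\to\infty}P^*\Big(\sup_{|s-s'|+\|\ph-\psi\|_2<\delta}|G_n(s,\ph)-G_n(s',\psi)|>\epsilon\Big)=0 .\]
\end{theorem}

Stationarity is not required. Since \textbf{(A2)} makes $\cF$ totally bounded for $\|\cdot\|_2$, Theorems 1.5.4 and 1.5.7 of \cite{VW} give the following.

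\begin{corollary}[Uniform CLT and FCLT]\label{cor}
Let \textbf{(A1)} and \textbf{(A2)} hold with $d<d^*$. If the finite-dimensional distributions of $G_n(1,\cdot)$ converge, then $G_n(1,\cdot)$ converges weakly in $l^\infty(\cF)$. For $Q\ge4$ and $a\ge2$ the same implication holds for $G_n$ in $l^\infty([0,1]\times\cF)$.
\end{corollary}

The next theorem shows that $d^*$ is exact for all values of the parameters. In it, $z_1,z_2,\dots$ is an enumeration of $\N^\nu$ whose first $L^\nu$ terms fill $\{1,\dots,L\}^\nu$ for each $L$.

\begin{theorem}[Sharpness of the exponent]\label{thm:lower}
Let $\nu\ge1$ and $d\ge d^*(Q,a,p)$. There are a strictly stationary field $\{X_z:z\in\Z^\nu\}$ with countable state space and a countable class $\cF$ such that, for $z_{n,i}:=z_i$ and $X_{n,i}:=X_{z_i}$,
\begin{enumerate}
\item[(i)] \textbf{(A1)} and \textbf{(A2)} hold, the former even if $\alpha_K(t)$ is taken over all pairs of sets of sites at distance at least $t$;
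\item[(ii)] the finite-dimensional distributions of $G_n(1,\cdot)$ have centered Gaussian limits;
\item[(iii)] $G_n(1,\cdot)$ does not converge weakly in $l^\infty(\cF)$.
\end{enumerate}
If $\nu=1$ and $d>d^*$, the sequence can in addition be chosen strongly mixing, that is, with $\alpha(t)\to0$.
\end{theorem}

Neither of the two extra conditions for the sequential process can be relaxed, however small the class is.

\begin{theorem}[Sharpness for the sequential process]\label{thm:seq}
There is a strictly stationary, centered time series $\{X_i:i\in\Z\}$ with values in $[-1,1]$ such that $\alpha_3\equiv0$, and $\alpha_K(t)=O(t^{-a})$ for all $K$ and all $a<2$, with the following property. For $\ph(x)=x$, the variable $G_n(1,\ph)$ is asymptotically normal, but $\sup_s|G_n(s,\ph)|$ is not bounded in probability.
\end{theorem}

\begin{remark}
For $p\ge9$ the number of moments plays no role, and
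\begin{equation}\label{eq:bounded}
d^*(Q,a,p)=\max_{k\le Q,\ k\text{ even}}\min\{k(1-1/a),\,4a-2k\}.
\end{equation}
Indeed, let $k$ be optimal for $u=0$. If $k\ge4$, then $(k-2)(1-1/a)\le4a-2k$, which forces $k\le16a/9$. So $A_k$ and $B_k$ are nondecreasing, as they also are for $k=2$, and $D(u)\ge D(0)$. For $Q=p=\infty$ the comparison with \eqref{eq:d0} is as follows.
\[
\begin{array}{c|ccccc}
a&2&3&5&10&20\\\hline
d_0&1&4/3&1.6&3&5.5\\
d^*&1&8/3&4.8&12&24.7
\end{array}
\]
\end{remark}

\begin{remark}
Informally, the two terms in \eqref{eq:bounded} arise in this way. Take $N$ subsets of a set of probability $\ep^2$, and let a sample of size $n=\ep^{-4}$ favour one of them, chosen at random. This moves $G_n$ by a constant. The standard deviation of $G_n$ on such a set can be $\ep^{1-1/a}$, so the bias is compatible with unchanged $k$-th moments once $N\ge\ep^{-k(1-1/a)}$. If it is not compensated, it changes the law of $k$ observations by about $\ep^{2k}/N$. This is below the permitted $n^{-a}$ once $N\ge\ep^{-(4a-2k)}$. A counterexample has to escape each even order in one of these two ways.
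\end{remark}

\section{Applications}\label{sec:app}

The criterion is particularly simple if $d$ is an even integer and $p\ge5$. Then
\begin{equation}\label{eq:even}
d<d^*(Q,a,p)\quad\Longleftrightarrow\quad Q\ge d+2\ \text{ and }\ a>1+\tfrac34d .
\end{equation}
To see this, note that $D(0)>d$ needs some $k\ge d+2$ with $4a-2k>d$. Conversely, under the conditions on the right, $A_{d+2}$ and $B_{d+2}$ exceed $d$ at $u=0$ and are nondecreasing.

\subsection{Marked processes in threshold and changepoint tests}

Let $X_i=(Y_i,V_i)$ be a strictly stationary time series with $E[|Y_1|^5]<\infty$, and let
\[\cF=\{(y,v)\mapsto y\one\{v\in C\}:C\in\mathcal C\}.\]
Consider the finite measure $\mu(C):=E[w_5(|Y_1|)\one\{V_1\in C\}]$. Suppose that, for some $r\in\N$, the class $\mathcal C$ is covered by $O(\delta^{-r})$ brackets of $\mu$-measure at most $\delta$. This is always true for orthants in $\R^r$, which underlie both examples in \cite{Mo}. It is also true for half-spaces in $\R^r$ if $\mu$ has a bounded density with bounded support. Then \textbf{(A2)} holds with $p=5$ and $d=2r$. By \eqref{eq:even} the sequential process is asymptotically equicontinuous as soon as
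\[\alpha_{2r+2}(t)=O(t^{-a})\quad\text{for some }a>1+3r/2 .\]
In comparison, \cite{Mo} needs more than $2r+2$ moments and, since $d_0\le(a+1)^2/(4a)$, at least $a>8r-3$. For a scalar threshold variable the required exponent drops from $a>6$ to $a>5/2$.

\subsection{Spatial data}

A common assumption for random fields is that the $\alpha$-coefficient between any $k$ and $l$ sites at distance at least $t$ is bounded by $c(k,l)t^{-b}$, for some finite function $c$. This implies \textbf{(A1)} with $Q=\infty$ and $a=b/\nu$. Let $d$ be even. By Theorems \ref{thm:upper} and \ref{thm:lower}, the assumption guarantees asymptotic equicontinuity for all bounded classes with bracketing numbers $O(\ep^{-d})$ if and only if
\[b>\nu\big(1+\tfrac34d\big).\]
The sufficiency holds for sampling regions of arbitrary shape. The necessity holds already for stationary fields observed on cubes.

\section{Proofs of main results}\label{sec:proofs}

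Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on fixed parameters, including the order of the mixing coefficient under consideration, but not on sample sizes, scales or individual functions. For $I\subset\{1,\dots,n\}$ put $S_I(g):=\sum_{i\in I}(g(X_{n,i})-E[g(X_{n,i})])$.

The \emph{sequential case} means that \textbf{(A1)} holds with $Q=4$ and $a=2$. In that case $\|G_n(g)\|$ stands for $\sup_s|G_n(s,g)|$, and otherwise for $|G_n(1,g)|$. In both cases
\begin{equation}\label{eq:dom}
|g|\le b\quad\Longrightarrow\quad\|G_n(g)\|\le G_n(1,b)+2\sqrt n\,\|b\|_1 .
\end{equation}

The first lemma is a version of a known moment bound, obtained by splitting at the largest gap. See \cite{AP}, \cite{DL} and Chapter 2 of \cite{Ri}.

\begin{lemma}\label{lem:moment}
Let $|g|\le h$ and $I\subset\{1,\dots,n\}$.
\begin{enumerate}
\item[(i)] Let \textbf{(A1)} hold with $a\notin\N$, and let $k\le Q$ be even. Suppose that $m\in(0,1]$, that $P(g(X_{n,i})\ne0)\le c_0m$ for all $i$, and that $nm^{1+1/a}\ge1/c_0$. Then, with $C$ depending also on $c_0$,
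\[E\big[|n^{-1/2}S_I(g)|^k\big]\le C\frac{|I|}{n}h^k\big(m^{(1-1/a)k/2}+n^{k/2-a}\big).\]
\item[(ii)] In the sequential case, $E[S_I(g)^4]\le Ch^4|I|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=1$, let $Z_i$ be the centered summands, and put $U_r:=\sum_{i_1,\dots,i_r\in I}|E[Z_{i_1}\cdots Z_{i_r}]|$ for $r\le k$. Then $U_1=0$. For a given tuple, let $t$ be the largest gap between consecutive values taken by one coordinate of its sites. If $t=0$, the expectation is at most $Cm$. If $t\ge1$, the tuple splits into two $t$-separated groups, and the covariance of the two products is at most $C\min(m,t^{-\nu a})$ in absolute value. The sites of the tuple have diameter at most $rt$. So for $v\ge1$ at most $C|I|\min(v,|I|)^{r-1}$ tuples have $t^\nu\le v$. Hence
\begin{equation}\label{eq:rec}
U_r\le C\sum_{j=2}^{r-2}U_jU_{r-j}+C|I|\sum_{v\in\{1,2,4,\dots\}}\min(v,|I|)^{r-1}\min(m,v^{-a}).
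\end{equation}
The last sum is at most $Cm^{1-(r-1)/a}$ if $r-1<a$, and at most $C|I|^{r-1-a}$ if $r-1>a$. Let $\Theta:=\max\{(nm^{1-1/a})^{1/2},n^{1-a/k}\}$. For $2\le r\le k$ it holds that $n^{r-a}\le\Theta^r$ and
\[nm^{1-(r-1)/a}=(nm^{1-1/a})^{r/2}(nm^{1+1/a})^{1-r/2}\le C\Theta^r .\]
Induction gives $U_r\le C(|I|/n)\Theta^r$, and $r=k$ is (i). With $m=1$ and $a=2$, inequality \eqref{eq:rec} gives $U_2\le C|I|$ and then $U_4\le C|I|^2$, which is (ii).
\end{proof}

The next lemma treats one level of the chain. Its point is that different heights of a function call for different moments. For $p<\infty$ let $\tau=\tau_n(\ep)$ be the solution of $w_p(\tau)/\tau=\sqrt n\,\ep^2$. As $w_p(x)/x$ is increasing,
\begin{equation}\label{eq:tail}
\sqrt n\,\big\|g\one\{|g|>\tau_n(\ep)\}\big\|_1\le\rho_p(g)^2/\ep^2 .
\end{equation}

\begin{lemma}\label{lem:level}
Let \textbf{(A1)} hold with $a\notin\N$, let $p<\infty$ and $0<d'<d^*(Q,a,p)$. There is an $\eta>0$ with the following property. If $n^{-1/2}\le\ep\le1/2$, and $\cG$ consists of at most $\ep^{-d'}$ functions with $|g|\le\tau_n(\ep)$ and $\rho_p(g)\le\ep$, then
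\[E\Big[\max_{g\in\cG}\|G_n(g)\|\Big]\le C\ep^\eta .\]
\end{lemma}

\begin{proof}
Note that $\tau\ge\ep$. Write $g=\sum_hg_h$, where $h$ runs through those of the numbers $\ep,2\ep,4\ep,\dots$ that are smaller than $2\tau$. Here $g_\ep:=g\one\{|g|\le\ep\}$, and $g_h:=g\one\{h/2<|g|\le h\}$ for $h>\ep$. Fix $h$ and put
\[m:=\ep^2/w_p(h),\qquad\sigma:=hm^{(1-1/a)/2},\qquad\lambda_k:=h^{2a}m^{2a-k}.\]
Then $m\le1$, $P(g_h(X_{n,i})\ne0)\le2^pm$ and $hm\ge2^{1-p}n^{-1/2}$.

If $h>1$, define $u>0$ by $h=\ep^{-2u/p}$. Then $m=\ep^{2+2u}$ and
\begin{equation}\label{eq:AB}
\sigma^k=\ep^{A_k(u)},\qquad\lambda_k=\ep^{B_k(u)} .
\end{equation}
If $h\le1$, set $u:=0$ and write $h=\ep^{1-v}$ with $v\in[0,1]$. Then $m=\ep^{2v}$ and
\[\sigma^k=\ep^{k(1-v/a)},\qquad\lambda_k=\ep^{(1-v)2a+v(4a-2k)} .\]
In both cases choose $k<2a$ attaining the maximum in $D(u)$. Since $D(0)<2a$, it follows that $\max(\sigma^k,\lambda_k)\le\ep^{D(u)}$. In particular $\sigma\le1$. From $n\ge c(hm)^{-2}$ one obtains
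\[nm^{1+1/a}\ge c\sigma^{-2}\ge c,\qquad h^kn^{k/2-a}\le C\lambda_k .\]
By \eqref{eq:coercive}, $D(u)-d'\ge(1-d'/d^*)D(u)\ge\eta_0(1+u)$ for some $\eta_0>0$. With $x:=\ep^{1+u}$, Lemma \ref{lem:moment}(i) therefore gives
\begin{equation}\label{eq:union}
\sum_{g\in\cG}E\big[|n^{-1/2}S_I(g_h)|^k\big]\le C\frac{|I|}{n}x^{\eta_0}.
\end{equation}
For $I=\{1,\dots,n\}$ this yields $E[\max_g|G_n(1,g_h)|]\le Cx^{\eta_0/(2a)}$.

In the sequential case, let $L\le n$ be a power of two. Let $T_L$ be the maximum of $n^{-1/2}|S_I(g_h)|$ over $g\in\cG$ and the intervals $I=\{jL+1,\dots,(j+1)L\}\subset\{1,\dots,n\}$. Binary expansion shows that $\max_g\|G_n(g_h)\|\le\sum_LT_L$. By \eqref{eq:union} and by Lemma \ref{lem:moment}(ii), respectively,
\[E[T_L]\le Cx^{\eta_0/(2a)},\qquad E[T_L]\le Ch\,(|\cG|L/n)^{1/4}\le Cx^{-1-d'}(L/n)^{1/4}.\]
A geometric mean with small weight on the second bound gives $E[T_L]\le Cx^{\eta_1}(L/n)^{\eta_1}$ for some $\eta_1>0$. This can be summed over $L$.

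Thus in either case $E[\max_g\|G_n(g_h)\|]\le Cx^{\eta_1}$ for some $\eta_1>0$. There are $O(\log(1/\ep))$ heights $h\le1$, and for these $x=\ep$. For $h>1$ it holds that $x=\ep h^{-p/2}$. Summation over $h$ proves the lemma with $\eta=\eta_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The argument is chaining with truncation at each level, as in Ossiander \cite{Os}. Usually the brackets are first made nested by intersecting them. That multiplies their numbers and would destroy the exponent. Here the links are routed through a sparse graph instead, namely the greedy spanner of Alth\"ofer et al.\ \cite{Al}.

By continuity of $d^*$, there are a finite $q\in(2,p)$ and a non-integer $a'\in(q/(q-2),a]$ with $d<d^*(Q,a',q)$. Choose $\theta>1$, $K\in\N$ and $d'$ such that
\[\theta d(1+1/K)<d'<d^*(Q,a',q).\]
Lemma \ref{lem:level} and \eqref{eq:tail} will be used with $(a',q)$ in place of $(a,p)$. Note that $\rho_q\le\rho_p$. Put $\ep_j:=2^{-j}$, $\delta_j:=\ep_j^\theta$ and $\tau_j:=\tau_n(\ep_j)$, so that
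\begin{equation}\label{eq:ratio}
4^{1/(q-1)}\le\tau_{j-1}/\tau_j\le4 .
\end{equation}
Let $\cA_j$ and $\cB_j$ realize $N_p(\delta_j)$. For each $\ph\in\cF$ fix $\pi_j\ph\in\cA_j$ and $b_j\ph\in\cB_j$ with $|\ph-\pi_j\ph|\le b_j\ph$.

\textit{Step 1: A small set of links.} Consider the graph on $\cA_j\cup\cA_{j+1}$ in which $\pi_j\ph$ is joined to $\pi_{j+1}\ph$ whenever they differ. It has $V\le C\delta_j^{-d}$ vertices. Select a maximal set of edges containing no cycle of length at most $2K$. At most $V^{1+1/K}+V$ edges are selected. Otherwise they would contain a subgraph with all degrees larger than $V^{1/K}+1$, in which a ball of radius $K$ has more than $V$ vertices. By maximality, the ends of any edge are joined by a path of at most $2K$ selected edges.

Let $\cH_j$ consist of $0$, the elements of $\cB_j$, and the differences along selected edges in both directions. Each such difference is dominated by the sum of an element of $\cB_j$ and an element of $\cB_{j+1}$. Hence
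\[|\cH_j|\le C\delta_j^{-d(1+1/K)},\qquad\rho_q(g)\le C\delta_j\quad(g\in\cH_j).\]
For each $\ph$ there are $g_{j,1},\dots,g_{j,2K}\in\cH_j$ with sum $\pi_{j+1}\ph-\pi_j\ph$. Put also $g_{j,0}:=b_j\ph$.

Let $J$ be the largest integer with $\ep_J\ge n^{-1/2}$. Let $i$ be large and fixed, and $n$ so large that $J>i$. For $i\le j\le J$, Lemma \ref{lem:level} applies with $\ep=\ep_j$ to
\[\cG_j:=\big\{g\one\{|g|\le\tau_j\},\ \tau_j\one\{|g|>\tau_j\}:g\in\cH_j\big\}.\]

\textit{Step 2: Chaining.} Define
\[R_\ph:=\ph-\pi_i\ph-\sum_{j=i}^{J-1}\sum_{l=1}^{2K}g_{j,l}\one\{|g_{j,l}|\le\tau_j\}.\]
Then, pointwise on $\cX$,
\begin{equation}\label{eq:rem}
|R_\ph|\le g_{i,0}\one\{g_{i,0}>\tau_i\}+g_{J,0}\one\{g_{J,0}\le\tau_J\}+C\sum_{j=i}^{J}\sum_{l=0}^{2K}\tau_j\one\{|g_{j,l}|>\tau_j\}.
\end{equation}
To verify this, fix a point and let $j\in[i,J]$ be the first level at which $|g_{j,l}|>\tau_j$ for some $l\ge0$. If there is no such level, then $|R_\ph|=|\ph-\pi_J\ph|\le g_{J,0}\le\tau_J$. Otherwise \eqref{eq:ratio} gives $|R_\ph|\le|\ph-\pi_j\ph|+C\tau_j$. For $j=i$ use $|\ph-\pi_i\ph|\le g_{i,0}$. For $j>i$ use
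\[|\ph-\pi_j\ph|\le\sum_{l=0}^{2K}|g_{j-1,l}|\le(2K+1)\tau_{j-1}\le C\tau_j .\]
This proves \eqref{eq:rem}.

Now apply \eqref{eq:dom} to \eqref{eq:rem}. The first term on the right of \eqref{eq:rem} ranges over at most $|\cB_i|$ functions. For large $n$ it holds that $\tau_i^{q-1}=\sqrt n\ep_i^2$. As $p>q$, each of these functions has $\|\cdot\|_1$-norm $o(n^{-1/2})$, so their contribution vanishes in mean. All other functions in \eqref{eq:rem}, and the truncated links in $R_\ph$, belong to the classes $\cG_j$. Lemma \ref{lem:level} and \eqref{eq:tail} give
\[E^*\Big[\sup_{\ph\in\cF}\|G_n(\ph-\pi_i\ph)\|\Big]\le C\sum_{j\ge i}\big(\ep_j^\eta+\ep_j^{2\theta-2}\big)+2\sqrt n\,\delta_J+o(1).\]
Since $\theta>1$, $\sqrt n\,\delta_J\to0$. Hence
\begin{equation}\label{eq:approx}
\lim_{i\to\infty}\limsup_{n\to\infty}E^*\Big[\sup_{\ph\in\cF}\|G_n(\ph-\pi_i\ph)\|\Big]=0 .
\end{equation}

\textit{Step 3: Reduction to finitely many functions.} Splitting a single function at $\tau_n(\ep)$, and using Lemma \ref{lem:level} and \eqref{eq:tail}, shows that for $\ep\le1/2$
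\begin{equation}\label{eq:single}
\rho_q(g)\le\ep^2\quad\Longrightarrow\quad\limsup_{n\to\infty}E[\|G_n(g)\|]\le C\ep^\eta+2\ep^2 .
\end{equation}
As in \cite{AP}, sort the pairs $(\ph,\psi)$ with $\|\ph-\psi\|_2<\delta$ by the value of $(\pi_i\ph,\pi_i\psi)$. Pick one pair $(\ph',\psi')$ from each of the at most $|\cA_i|^2$ groups. Then
\[\sup_{\|\ph-\psi\|_2<\delta}\|G_n(\ph-\psi)\|\le4\sup_{\ph\in\cF}\|G_n(\ph-\pi_i\ph)\|+\max_{(\ph',\psi')}\|G_n(\ph'-\psi')\| .\]
The class is bounded for $\|\cdot\|_p$, so by H\"older's inequality $\rho_q(\ph'-\psi')\to0$ uniformly as $\delta\to0$. Let $n\to\infty$, $\delta\to0$ and $i\to\infty$, in this order. By \eqref{eq:approx} and \eqref{eq:single} the left side tends to zero in outer mean. This proves the first assertion.

For the second assertion it remains, in view of \eqref{eq:approx}, to prove asymptotic equicontinuity of $s\mapsto G_n(s,\ph)$ for a fixed $\ph$. By \eqref{eq:single}, the part $\ph\one\{|\ph|>T\}$ is negligible for large $T$. For the bounded part, the claim follows from Lemma \ref{lem:moment}(ii) and Kolmogorov's tightness criterion, applied to the linearly interpolated partial sums.
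\end{proof}

The counterexamples are superpositions of independent components living on different scales, a familiar device in the theory of mixing. The following facts will be used (Theorem 5.1 in \cite{Br05}). If the $\sigma$-algebras $\mathcal U_j\vee\mathcal V_j$, $j\ge1$, are independent, then
\begin{equation}\label{eq:tensor}
\begin{split}
\alpha\Big(\bigvee_j\mathcal U_j,\bigvee_j\mathcal V_j\Big)&\le\sum_j\alpha(\mathcal U_j,\mathcal V_j),\\
\operatorname{corr}\Big(\bigvee_j\mathcal U_j,\bigvee_j\mathcal V_j\Big)&=\sup_j\operatorname{corr}(\mathcal U_j,\mathcal V_j),
\end{split}
\end{equation}
where $\operatorname{corr}$ is the maximal correlation.

The next lemma hides a constant column in a random matrix. It rests on the sample spaces that Alon, Babai \& Itai \cite{ABI} obtained from BCH codes. The probability that signs with limited independence all agree is studied in \cite{BGP}.

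\begin{lemma}\label{lem:matrix}
Let $k=2r\ge2$, let $M>k$ be a power of two, and let $N\ge M^r$. There is a random $M\times N$ matrix $W$ of signs, with exchangeable rows and the same law as $-W$, such that the following holds.
\begin{enumerate}
\item[(i)] Any $k+1$ rows are independent and uniform on $\{-1,1\}^N$.
\item[(ii)] Let $K\in\N$. Two disjoint groups of at most $K$ rows in total have maximal correlation at most $C/N$. The law of at most $K$ rows is within $CN^{-1/2}$ of the uniform law in total variation. Here $C$ depends only on $K$ and $k$.
\item[(iii)] With probability at least $1/3$, some column consists of ones.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_0\in\mathbb F_2$ and $c_1,\dots,c_r\in\mathbb F_M$ be independent and uniform. With the trace $\operatorname{Tr}:\mathbb F_M\to\mathbb F_2$, put
\[Z_x:=(-1)^{c_0+\operatorname{Tr}(c_1x+c_2x^3+\dots+c_rx^{2r-1})},\qquad x\in\mathbb F_M .\]
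Call $S\subset\mathbb F_M$ \emph{null} if $|S|$ is even and $\sum_{x\in S}x^{2l-1}=0$ for $l=1,\dots,r$. Then $E[\prod_{x\in S}Z_x]$ is $1$ if $S$ is null and $0$ otherwise. By squaring, all power sums of a null set with exponents $0,\dots,2r$ vanish. Vandermonde's determinant shows that a nonempty null set has at least $2r+2$ elements. The symmetric difference of two null sets is null, so any set can be completed to a null set by $r$ new elements in at most one way. Therefore a uniformly chosen set of size $s$, with $2r+2\le s\le K$, is null with probability at most $\binom{M-s+r}{r}^{-1}\le CM^{-r}$.

Let the columns of $W$ be independent with the following law. With probability $M^r/N$ a column is a copy of $(Z_x)$ in uniformly random order. Otherwise it consists of independent uniform signs. A product of $s$ different entries of a column then has expectation $0$ if $1\le s\le k+1$ or $s$ is odd. This gives (i) and the symmetry.

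For all $1\le s\le K$ the expectation lies in $[0,C/N]$. By Fourier expansion, up to $K$ entries of a column have a density $1+O(1/N)$ with respect to the uniform law. For (ii), $N$ may be assumed large. The joint law of two groups of entries then has density $1+O(1/N)$ with respect to the product of its marginals, so their maximal correlation is $O(1/N)$. By \eqref{eq:tensor} this carries over to whole rows. The $\chi^2$-distance of up to $K$ rows from the uniform law is at most $(1+C/N^2)^N-1=O(1/N)$, which completes (ii).

Finally, a column consists of ones with probability at least $(M^r/N)(2M^r)^{-1}=1/(2N)$, and $1-e^{-1/2}>1/3$.
\end{proof}

From now on fix $u\ge0$ with $D(u)=d^*$. For $p=\infty$ it holds that $D(u)=(1+u)D(0)$, so $u=0$. Let $k\le Q$ be the largest even number with $A_k(u)\le d^*$. By \eqref{eq:coercive}, $k\ge2$. By the definition of $D$,
\begin{equation}\label{eq:choice}
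B_{k+2}(u)\le d^*\qquad\text{if }k+2\le Q .
\end{equation}
For $\ep>0$ put $h:=\ep^{-2u/p}$, $m:=\ep^{2+2u}$ and $\sigma:=hm^{(1-1/a)/2}$. Then $w_p(h)m=\ep^2$, and \eqref{eq:AB} holds for every even order. The next lemma constructs one scale of the counterexample. Its parameter $R$ is needed only for the last assertion of Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:field}
Let $\ep$ be sufficiently small, let $R\ge1$, and put
\[\ell:=\big\lceil m^{-1/(\nu a)}\big\rceil,\qquad L:=\big\lceil(R/(hm)^2)^{1/\nu}\big\rceil,\qquad L':=4L\lceil R^{1/\nu}\rceil .\]
There are $N\le CR^{k+a}\ep^{-d^*}$ and a strictly stationary, centered field $(Y_z)$ with values in $\{0\}\cup\{-1,1\}^N$ such that the following holds.
\begin{enumerate}
\item[(i)] $P(Y_0\ne0)\le m$, and $h^2\sum_z|\Cov(Y_0(v),Y_z(v))|\le C\sigma^2$ for each coordinate $v\le N$.
\item[(ii)] Sets of sites at distance at least $6L$ carry independent variables. If $K\le Q$ is finite and $I,J\subset\Z^\nu$ have distance $t\ge1$ and $|I|+|J|\le K$, then
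\[\alpha(\sigma(Y_I),\sigma(Y_J))\le C\ell^{-\nu a}\one\{t<\ell\}+CL^{-\nu a}\one\{t<6L\}.\]
\item[(iii)] With $\Lambda:=\{1,\dots,L'\}^\nu$,
\[P\Big(\max_{v\le N}\frac{h}{\sqrt{|\Lambda|}}\sum_{z\in\Lambda}Y_z(v)\ge c\Big)\ge c .\]
\item[(iv)] If $\nu=1$, then $\alpha(\sigma(Y_z:z\le0),\sigma(Y_z:z\ge1))\le C(m+1/R)$.
\end{enumerate}
The constants do not depend on $\ep$ or $R$.
\end{lemma}

\begin{proof}
\textit{Construction.} Put $\kappa:=m\ell^{-\nu}$ and $\mu:=\kappa L^\nu$. Then $\mu$ is of exact order $R\sigma^{-2}$. For small $\ep$, therefore, $\mu$ is large, $\ell\le L$ and $m\le1/2$. Let $M$ be the least power of two with $M\ge6\cdot4^\nu\mu$, and let
\[N:=\max\big\{M^{k/2},\lceil m^{k+2}L^{\nu a}\rceil\big\},\]
where the second entry is omitted if $k+2>Q$. By \eqref{eq:AB},
\[M^{k/2}\le CR^{k/2}\ep^{-A_k(u)},\qquad m^{k+2}L^{\nu a}\le CR^a\ep^{-B_{k+2}(u)} .\]
The choice of $k$ and \eqref{eq:choice} give the stated bound on $N$.

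Attach to each $y\in\Z^\nu$ the following objects, all of them independent: an indicator that $y$ is a \emph{seed}, of probability $\kappa$; an indicator that $y$ is a \emph{mark}, of probability $\omega:=R^{-1}(4L)^{-\nu}$; a copy $W^y$ of the matrix of Lemma \ref{lem:matrix}; and a uniform element of $\{-1,1\}^N$.

A mark $y$ with no other mark at distance less than $L$ opens the \emph{block} $y+[0,L)^\nu$. Blocks are disjoint. If this block contains at most $M$ seeds, they receive the first rows of $W^y$ as \emph{labels}, in lexicographic order. Every other seed is labelled with its own uniform vector. If the window $z-[0,\ell)^\nu$ contains exactly one seed, let $Y_z$ be its label. Otherwise let $Y_z:=0$.

The field is stationary and symmetric. As $Y_z$ depends only on objects at distance less than $3L$ from $z$, the independence claimed in (ii) holds.

\textit{Proof of (i).} A window contains a seed with probability at most $m$. Given the seeds, their labels are pairwise independent and uniform. So the covariance vanishes if $|z|\ge\ell$, and it is at most $m$ in absolute value otherwise. Finally $h^2m\ell^\nu\le C\sigma^2$.

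\textit{Proof of (ii).} Let $A\in\sigma(Y_I)$ and $B\in\sigma(Y_J)$. Either $A$ or its complement is contained in $\{Y_I\ne0\}$. Hence $|\Cov(\one_A,\one_B)|\le Km\le C\ell^{-\nu a}$, which settles the case $t<\ell$.

Let $t\ge\ell$. The unions $I^-$ and $J^-$ of the windows of $I$ and of $J$ are then disjoint. With $\xi$ the set of all seeds,
\begin{equation}\label{eq:cov}
\Cov(\one_A,\one_B)=\Cov\big(P(A|\xi),P(B|\xi)\big)+E\big[\Cov(\one_A,\one_B|\xi)\big].
\end{equation}
Let $\Omega_0$ be the event that each cube $z+(-2L,2L)^\nu$, $z\in I\cup J$, contains at most $M$ seeds. By Chernoff's bound, $P(\Omega_0^c)\le K2^{-M}$. This is at most $CL^{-\nu a}$, because $M\ge cR\ep^{-A_2(u)}$ while $L$ is bounded by a fixed power of $R/\ep$. On $\Omega_0$, no block meeting $I^-\cup J^-$ has more than $M$ seeds. By exchangeability of the rows, the law of the labels in $I^-$, given seeds and marks, then depends only on which of these seeds share a block. The marks are independent of $\xi$. So on $\Omega_0$, $P(A|\xi)$ equals a $[0,1]$-valued function of $\xi\cap I^-$, and $P(B|\xi)$ equals one of $\xi\cap J^-$. These two functions are independent. The first term in \eqref{eq:cov} is therefore at most $3P(\Omega_0^c)$ in absolute value.

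For the second term, fix $\xi$. At most $K$ seeds supply labels to $Y_I$ or $Y_J$, and none supplies both. If there are at most $k+1$ of them, their labels are independent and uniform whatever the marks are, and the conditional covariance is zero. This is always so if $k+2>Q$. Otherwise condition on the marks as well. By Lemma \ref{lem:matrix}(ii) and \eqref{eq:tensor}, the covariance is then $O(1/N)$. Moreover, the conditional probabilities of $A$ and $B$ are within $CN^{-1/2}$ of their values for independent uniform labels, and those values do not depend on the marks. Averaging over the marks gives $|\Cov(\one_A,\one_B|\xi)|\le C/N$. The probability that $I^-\cup J^-$ contains at least $k+2$ seeds is at most $(Km)^{k+2}$. So the second term in \eqref{eq:cov} is bounded by $Cm^{k+2}/N\le CL^{-\nu a}$.

\textit{Proof of (iii).} It holds that $1\le\omega|\Lambda|\le2^\nu$. So with probability at least $c$, the set $\Lambda+(-L,L)^\nu$ contains exactly one mark $y$, and $y\in\{1,\dots,L'-2L\}^\nu$. Condition on such a configuration of marks. Then $y$ opens a block. Let $V$ be the number of sites $z$ for which $Y_z$ is taken from a seed in this block. All these sites lie in $\Lambda$, and
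\[E[V]=L^\nu\ell^\nu\kappa(1-\kappa)^{\ell^\nu-1}\ge\tfrac12mL^\nu,\qquad E[V^2]\le\ell^{2\nu}(\mu^2+\mu)\le2(mL^\nu)^2 .\]
By the Paley--Zygmund inequality, $V\ge mL^\nu/4$ with probability at least $1/32$. The block has more than $M$ seeds with probability at most $2^{-M}\le1/64$.

Now condition also on seeds for which $V\ge mL^\nu/4$ and the block has at most $M$ of them. With probability at least $1/3$, $W^y$ has a column of ones. Let $v$ be the first such column. The $V$ sites contribute $V$ to $\sum_{z\in\Lambda}Y_z(v)$. The labels of all other seeds are jointly symmetric and independent of $W^y$, so their contribution is nonnegative with probability at least $1/2$. Since $hmL^\nu/\sqrt{|\Lambda|}\ge c\,hm\sqrt{L^\nu/R}\ge c$, claim (iii) follows.

\textit{Proof of (iv).} Delete all marks in $(-3L,3L]$ and all seeds in $(-\ell,0]$, and repeat the construction. In the resulting sequence, the variables with $z\le0$ depend only on objects at sites $y\le0$, and those with $z\ge1$ only on objects at sites $y\ge1$. So its two halves are independent. It differs from $(Y_z)$ with probability at most $6L\omega+m$.
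\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\ep_j:=2^{-j}$. Put $R_j:=1$ if $d=d^*$, and $R_j:=j^2$ if $d>d^*$. For $j\ge j_0$, with $j_0$ large, let $Y^{(j)}$ be independent fields from Lemma \ref{lem:field}, with parameters indexed by $j$. In both cases $N_j\le C\ep_j^{-d}$. Put $X_z:=(Y_z^{(j)})_{j\ge j_0}$. As $\sum m_j<\infty$, the state space can be taken to be the countable set of sequences $x=(x^{(j)})$ with finitely many nonzero terms. Let
\[\cF:=\{0\}\cup\{\ph_{j,v}:j\ge j_0,\ v\le N_j\},\qquad\ph_{j,v}(x):=h_jx^{(j)}(v).\]

Up to constant factors, the sequences $\ell_j$ and $L_j$ increase at least geometrically. Hence \eqref{eq:tensor} and Lemma \ref{lem:field}(ii) give, for finite $K\le Q$ and sets at distance at least $t$,
\[\alpha_K(t)\le C\sum_{j:\,\ell_j>t}\ell_j^{-\nu a}+C\sum_{j:\,6L_j>t}L_j^{-\nu a}\le Ct^{-\nu a}.\]
To bracket $\cF$ at scale $\ep_i$, let each $\ph_{j,v}$ with $j\le i$ approximate itself. Approximate all other functions by $0$, with the bounding function $b:=\sup_{j>i}h_j\one\{x^{(j)}\ne0\}$. Then
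\[\rho_p(b)^2\le\sum_{j>i}w_p(h_j)m_j=\sum_{j>i}\ep_j^2\le\ep_i^2 .\]
So the bracketing number at scale $\ep_i$ is at most $1+\sum_{j\le i}N_j\le C\ep_i^{-d}$. This proves (i).

Finitely many elements of $\cF$ involve only finitely many components. These form a bounded, stationary, finitely dependent field. The CLT for such fields gives (ii), since the $o(n)$ sites outside the largest complete cube are negligible in $L_2$.

Suppose that $G_n(1,\cdot)$ converges weakly to some $G$ in $l^\infty(\cF)$. By (ii) and Lemma \ref{lem:field}(i), $G(\ph_{j,v})$ is centered Gaussian with variance at most $C\sigma_j^2$. Therefore
\[E\Big[\sup_{j\ge i}\max_v|G(\ph_{j,v})|\Big]\le C\sum_{j\ge i}\sigma_j\sqrt{\log(2N_j)}\longrightarrow0\qquad(i\to\infty).\]
On the other hand, the portmanteau theorem and Lemma \ref{lem:field}(iii), applied along $n=(L_j')^\nu$, show that for every $i$ this supremum is at least $c$ with probability at least $c$. This contradiction proves (iii).

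Finally, let $\nu=1$ and $d>d^*$. The strong mixing coefficient of $Y^{(j)}$ is at most $C(m_j+j^{-2})$ at every positive lag, and it vanishes from lag $6L_j$ on. By \eqref{eq:tensor} and dominated convergence, $\alpha(t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
Narayanan (Theorems 1 and 2 in \cite{Na}) showed that, for $M$ a large power of four, there are pairwise independent uniform signs $\zeta_1,\dots,\zeta_M$ for which $T:=\max_{l\le M}|\zeta_1+\dots+\zeta_l|$ satisfies
\[E[T]\ge c\sqrt M\log M,\qquad E[T^2]\le CM\log^2M .\]
By the Paley--Zygmund inequality, $T\ge c\sqrt M\log M$ with probability at least $c$. After multiplication by a common independent sign, any three of the $\zeta_l$ are independent.

These signs are now spread over long strings. Let $L$ be odd. Given $\zeta$, concatenate $M$ independent strings, the $l$-th being uniform among the elements of $\{-1,1\}^L$ whose sum has sign $\zeta_l$. Its density with respect to the uniform law is $1+\zeta_l\operatorname{Maj}$, where $\operatorname{Maj}$ is the sign of the sum. By symmetry and Parseval's identity, the Fourier coefficients of $\operatorname{Maj}$ on nonempty proper subsets are at most $L^{-1/2}$ in absolute value. A nonempty product of distinct entries of the concatenated word has expectation zero unless it meets at least four strings. If it has fewer than $L$ factors, its expectation is therefore at most $L^{-2}$ in absolute value.

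Place blocks of length $ML$ on $\Z$ as in the proof of Lemma \ref{lem:field}, with marks of probability $1/(4ML)$. Fill them with independent copies of the word, and fill all other sites with independent uniform signs. The resulting sequence $Y$ is stationary. Conditioning on the marks shows that any three of its terms are independent, and that $K$ terms have a density $1+O(L^{-2})$ with respect to the uniform law. (For $L\le K$ this is trivial.) Hence
\[\alpha_K(t)\le CL^{-2}\one\{t<6ML\}.\]

Let $n:=4ML$. With probability at least $c$, there is a block inside $\{1,\dots,n\}$. The sums of its strings are $\zeta_l\Gamma_l$, where the $\Gamma_l$ are i.i.d., independent of $\zeta$, and satisfy $E[\Gamma_l]\ge c\sqrt L$ and $E[\Gamma_l^2]=L$. By Kolmogorov's inequality, applied given $\zeta$, the partial sums of $\zeta_l(\Gamma_l-E[\Gamma_l])$ are uniformly $O_P(\sqrt n)$. For large $M$ it follows that
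\begin{equation}\label{eq:max}
P\Big(\max_{l\le n}|Y_1+\dots+Y_l|\ge c\sqrt n\log M\Big)\ge c .
\end{equation}

Take independent sequences $Y^{(j)}$ of this kind with $\log M_j\ge4^j$ and $L_j\ge M_j^j$, and put $X_i:=\sum_{j\ge1}2^{-j}Y_i^{(j)}$. Any three of the $X_i$ are independent. For $a<2$, \eqref{eq:tensor} gives
\[\sup_tt^a\alpha_K(t)\le C\sum_jL_j^{-2}(6M_jL_j)^a<\infty .\]
The sum of the first $J$ components is finitely dependent and satisfies the CLT. The remaining components contribute a variance of at most $4^{-J}$ to $G_n(1,\ph)$. So $G_n(1,\ph)$ is asymptotically normal with variance $1/3$.

Finally, let $n=4M_jL_j$, and consider the first time at which the maximum in \eqref{eq:max} is attained for $Y^{(j)}$. This time is independent of the other components. By Chebyshev's inequality, their weighted partial sum at this time is at most $2\sqrt n$ in absolute value, with conditional probability at least $3/4$. Hence $\sup_s|G_n(s,\ph)|\ge c2^j-2$ with probability at least $c$, for all large $j$.
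\end{proof}

\end{document}
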